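# NEWTON'S METHOD FOR LINEAR PROGRAMMING WITH TWO SIGNED STEPS AND SMALL PERTURBATIONS IS POLYNOMIAL FROM ANY STRICTLY FEASIBLE POINT

Claude

*Autonomous unpublished manuscript*

The barrier-Newton method for linear programming is considered. It has no centering term, and its only parameters are the steps in the primal and dual spaces. These steps are allowed to have either sign, and the primal vector may occasionally be reduced by relative amounts whose sum over the whole run is at most a prescribed $\delta>0$. It is shown that any linear program can then be solved from any strictly feasible pair, with all iterates interior. The number of iterations is polynomial in the dimension, in $1/\delta$, and in the logarithms of the inverse accuracy and of the imbalance of the initial pair. If the two steps are required to be equal, exponentially many iterations can be necessary, even with signed steps and the same perturbations.

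## INTRODUCTION

Evtushenko, Zhadan and Cherenkov [1] applied Newton's method directly to the optimality conditions of a linear programming (LP) problem, using different steps in the primal and dual spaces. Their bound on the number of iterations [1, Theorem 5] holds from any interior point. However, it assumes that a certain indicator vector $\eta$ stays bounded, and near the boundary $\eta$ can be exponentially large. It is therefore natural to ask whether the two steps can themselves be used to bring $\eta$ down.

With equal steps the method is primal-dual affine scaling. Monteiro, Adler and Resende [2] proved that it is polynomial when started near the central path. From other points their argument gives a bound that grows linearly with the *imbalance*, that is, the ratio of the duality gap to the smallest complementarity product. Megiddo and Shub [3] showed that interior trajectories started near the boundary can pass exponentially many vertices. Potential-reduction methods [4] depend only logarithmically on the imbalance, but they add a centering term to the direction. Different primal and dual steps are standard in implementations [5], but we know of no earlier theorem in which they take the place of centering.

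Such a theorem is proved here. When $\eta$ is large and not too sensitive to the primal vector, a suitable sequence of Newton steps raises the complementarity products that obstruct the method and leaves the others almost unchanged. Excessive sensitivity is handled by perturbations of small total size. This gives a polynomial bound for every LP and every strictly feasible initial pair, without non-degeneracy assumptions or condition numbers (Theorem 1). For equal steps we prove an exponential lower bound in the same model (Theorem 2). Thus the gain cannot be attributed to the signs or to the perturbations alone.

The result has three limitations. Negative steps are used, whereas the steps in [1] are positive. The bound is polynomial in $1/\delta$, where $\delta$ is the total size of the perturbations, so the case $\delta=0$ is not covered. Finally, iterations are counted in exact real arithmetic, and the degree of the polynomial is large.

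Several ideas come from elsewhere. Raising the weights of obstructing coordinates was used by Mądry [6], who changed the weights directly. Scalings defined by paths of maximum product, and their connection with diagonal perturbations, appear in the work of Rump [7] and were applied to interior point methods by Ma, Végh and Vladu [8]. The cycles of Section 3 are a form of the commutator construction of control theory. The lower bound follows the approach of [3, 9, 10].

## 1. THE PROBLEM AND THE HOMOGENEOUS FORM OF THE METHOD

Consider the pair of problems

$$\min\{c^\top x:\ Ax=b,\ x\ge 0\},\qquad \max\{b^\top u:\ v=c-A^\top u\ge 0\}, \tag{1.1}$$

where $A$ is an $m\times n$ matrix of rank $m<n$. A strictly feasible pair $[x^0,u^0]$ is assumed to be given.

Subscripts denote components. Products, quotients, exponentials and logarithms of vectors are taken componentwise. We write $D(f)$ for the diagonal matrix with diagonal $f$, $e$ for the vector of ones, and $e_C$ for the characteristic vector of a set $C$. The vector of complementarity products is $w=xv$.

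For $x>0$, $v>0$ put

$$M=AD(x/v)A^\top,\qquad \mu=M^{-1}b,\qquad \eta(x,v)=D^{-1}(v)A^\top\mu . \tag{1.2}$$

A *Newton step* of the method of [1] is

$$x^+=x\,[e+\tau(\eta-e)],\qquad u^+=u+\alpha\mu,\qquad v^+=v\,(e-\alpha\eta). \tag{1.3}$$

We allow any real $\tau$ and $\alpha$ for which $x^+>0$ and $v^+>0$. A *perturbation of size* $\delta'$ replaces $x$ by a vector $x'$ with $(1-\delta')x\le x'\le x$ and leaves $u$ unchanged. In particular, it cannot increase any complementarity product. A *run* is a sequence of Newton steps and perturbations starting at $[x^0,u^0]$.

We keep the parts removed from $x$ in a vector $z$. Initially $z=0$; a perturbation adds $x-x'$ to it, and a Newton step multiplies it by $1-\tau$. Since $A(x\eta)=b$, we always have $A(x+z)=b$. If all the steps satisfy $\tau<1$, then $z\ge0$ and $[x+z,u]$ is a strictly feasible pair. We call it the *output* of the run.

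It is convenient to remove the factor $1-\tau$. Let the scalar $t$ be initially equal to one and be divided by $1-\tau$ at every step. From now until the end of Section 4, the letters $x$ and $z$ stand for $tx$ and $tz$, and $w$ and $\eta$ are computed from this rescaled $x$. Since $\eta$ is homogeneous of degree $-1$ in $x$, formulae (1.3) become

$$x^+=x(e+s\eta),\qquad v^+=v(e-a\eta),\qquad t^+=t+s,\qquad z^+=z. \tag{1.4}$$

Here $\tau=s/(t+s)$, $\alpha=a/t$, and we require $t+s>0$. Now $A(x+z)=tb$.

We introduce the matrix

$$P=D^{-1}(v)A^\top M^{-1}AD(x). \tag{1.5}$$

The matrix $D(\sqrt w)\,P\,D^{-1}(\sqrt w)$ is an orthogonal projector. Consequently $P^2=P$, and every cyclic product $P_{j_1j_2}P_{j_2j_3}\cdots P_{j_lj_1}$ has modulus at most one. For $\|f\|_\infty<1$ the matrix $I+PD(f)$ is invertible, and

$$\eta(x(e+f),v)=[I+PD(f)]^{-1}\eta(x,v). \tag{1.6}$$

Indeed, the left-hand side $Y$ satisfies $PY=Y$ and $A(x(e+f)Y)=b$.

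The construction will single out the largest components of $\eta$, so we first dispose of accidental ties. Write $i\sim j$ if $\eta_i(x,v^0)=\eta_j(x,v^0)$ for all $x>0$. The equivalence classes of this relation will be called simply *classes*.

**Lemma 1.** *(a) If $i\sim j$, then at every point of a run $\eta_i=\eta_j$ and $P_{ik}\eta_k=P_{jk}\eta_k$ for all $k$.*

*(b) Suppose that a run begins with a perturbation, and that the parameters of each operation (the two steps, or the $n$ factors of a perturbation) are random and have a density conditionally on the past. Then, with probability one, $\eta_i=\eta_j$ occurs after the first operation only when $i\sim j$.*

**Proof.** Let $A_j$ be the columns of $A$. If $i\sim j$, the vector $A_i/v^0_i-A_j/v^0_j$ is orthogonal to $(AD(d)A^\top)^{-1}b$ for all $d>0$. Hence every step preserves the equality $v_i/v_i^0=v_j/v_j^0$. It follows that $\eta_i(x,v)=\eta_j(x,v)$ for all $x>0$ and every $v$ of the run. Differentiating this identity by means of (1.6) completes the proof of (a).

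For a fixed finite pattern of operations, $\eta_i-\eta_j$ is a rational function of the parameters. If it is not identically zero, it vanishes with probability zero. If it is identically zero, we make all operations except the first trivial and obtain $i\sim j$. There are countably many patterns. $\square$

We shall always begin with a very small random perturbation and alter the parameters of each later operation by very small random amounts, so that Lemma 1(b) applies. These alterations can be made smaller than all the error terms below and will not be shown in the formulae. This is the only use of randomness.

## 2. SENSITIVITY OF THE INDICATOR VECTOR

Fix a number $K\ge4$. At the current point define

$$h_j=\max\ |\eta_{j_0}|\prod_{i=1}^{l}\frac{|P_{j_ij_{i-1}}|}{K}, \tag{2.1}$$

where the maximum is taken over all $l\ge0$ and all sequences $j_0,\dots,j_l$ ending at $j_l=j$. By the bound on cyclic products, the maximum is attained on a sequence without repetitions. Clearly,

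$$|\eta|\le h,\qquad |P_{jk}|\,h_k\le Kh_j . \tag{2.2}$$

If $\|h\|_\infty$ is comparable with $\|\eta\|_\infty$, inequalities (2.2) will give us control of the method near the current point. In the opposite case a small perturbation increases $\|\eta\|_\infty$. We shall see in Section 4 that this cannot happen often.

**Lemma 2.** *If $\|h\|_\infty>4\|\eta\|_\infty$, there is a perturbation of size $4/K$ which more than doubles $\|\eta\|_\infty$.*

**Proof.** Renumber the indices so that $0,1,\dots,l$ is a maximizing sequence for the largest component $h_l$. Its initial segments are also maximizing, so that

$$h_0=|\eta_0|,\qquad h_i=|P_{i,i-1}|h_{i-1}/K,\quad 1\le i\le l.$$

Put $p_i=\pm h_i/K$ for $0\le i<l$, and let the other components of $p$ be zero. Since $|P_{i,i-1}p_{i-1}|=h_i$, the signs can be chosen successively so that

$$\Big|\eta_i+\sum_{k<i}P_{ik}p_k\Big|\ge h_i,\qquad 0\le i\le l .$$

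For $i\le k<l$, the bound on cyclic products gives $|P_{ik}p_k|\le h_iK^{-(k-i+1)}$. The sum of these terms is less than $h_i/2$. Thus the vector $Y=\eta+Pp$ satisfies $|Y_i|\ge h_i/2$ for $0\le i\le l$.

Put $f_i=-p_i/Y_i$ for $0\le i<l$, and $f_i=0$ otherwise. Then $\|f\|_\infty\le2/K$ and $[I+PD(f)]Y=\eta$. The replacement of $x$ by $x(e+f)/(1+2/K)$ is a perturbation of size $4/K$. By (1.6), the new indicator vector is $(1+2/K)Y$, whose norm is at least $h_l/2$. $\square$

## 3. RAISING THE COMPLEMENTARITY PRODUCTS

We first explain the idea. The continuous method with step ratio $\lambda$ has the first integrals $x_j^\lambda v_j$ [1, (2.3)]; in the homogeneous form they are exactly constant. For $\lambda$ close to $-1$, the trajectory runs into a point where $x_i=v_i=0$ for some $i$. Near that point a very short step changes the $i$th integral and almost nothing else, after which we can return. Doing this for two values of $\lambda$, with opposite signs, changes $w_i$ alone. The difficulties are that $i$ may depend on $\lambda$, and that other indices may be arbitrarily close to vanishing at the same point. The proof below is carried out directly for discrete steps.

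In this section we fix a point $[x,v,t]$ at which

$$t\|\eta\|_\infty>2,\qquad \|h\|_\infty\le4\|\eta\|_\infty . \tag{3.1}$$

The symbols $w,\eta,P$ refer to this point. Choose $\varkappa=\pm1/\|\eta\|_\infty$ so that the largest component of $r^0=\varkappa\eta$ is one. We divide $h$ by $\|\eta\|_\infty$, so that $|r^0|\le h\le4e$.

For $\zeta\in\mathbb R^n$ and $\beta\in\mathbb R$, consider the linear conditions

$$x'=(x/v)\exp(\zeta)\,v',\qquad Ax'=Ax-\varkappa\beta b,\qquad v'-v\in\operatorname{range}A^\top .$$

They determine a unique pair $[x',v']$. Write $v'=v\ell$ and $E=D(\exp\zeta-e)$. Then $P(\ell-e)=\ell-e$ and $P(\ell\exp\zeta-e)=-\beta r^0$, whence

$$(I+PE)\,\ell=e-\beta r^0 . \tag{3.2}$$

Thus, for small $\zeta$,

$$\ell(\zeta,\beta)=\nu\,(e-\beta r),\qquad \nu(\zeta)=(I+PE)^{-1}e,\qquad r(\zeta)=\frac{(I+PE)^{-1}r^0}{\nu(\zeta)} .$$

The argument used for (1.6) shows that the indicator vector at this pair is $\varkappa^{-1}r/(e-\beta r)$.

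Take the step (1.4) from this pair with $s=\varkappa(\beta-\beta_1)$ and $a=\varkappa(\beta_2-\beta)$. It leads to the vectors $x\exp(\zeta)\ell(\zeta,\beta_1)$ and $v\ell(\zeta,\beta_2)$. Their coordinates are

$$\zeta^+=\zeta+\ln\frac{e-\beta_1r}{e-\beta_2r},\qquad \beta^+=\beta_1 . \tag{3.3}$$

This formula does not involve $\beta$, so only $\zeta$ needs to be followed.

We use the norm $\|f\|_h=\max_j|f_j|/h_j$ on the space of vectors which vanish wherever $h$ does. By (2.2), $P$ maps this space into itself and has norm at most $Q=nK$. The notation $O_Q(\varepsilon)$ will mean a number, or a vector in this norm, bounded by $|\varepsilon|$ times an absolute power of $Q$. We fix a number

$$0<\Delta\le Q^{-C_0},$$

where the absolute constant $C_0$ is sufficiently large compared with all these powers.

The Neumann series shows that $\nu-e$ and $r$ are analytic maps of the ball $\|\zeta\|_h\le1/(1000Q)$ into the same space. Their first two derivatives are $O_Q(1)$ there. At the origin,

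$$(\ln\nu)'=-P,\qquad r'=D(r^0)P-PD(r^0). \tag{3.4}$$

We shall work in the smaller ball

$$\|\zeta\|_h\le Q^4\Delta . \tag{3.5}$$

In it $\nu=e+O_Q(\Delta)$ and $r=r^0+O_Q(\Delta)$. In particular, $|r|\le2h$.

Put $\bar r=\max_jr_j$ and $g=\bar re-r\ge0$. For $\gamma>0$ define the vector

$$\varphi_\gamma=\frac{\gamma}{\gamma+g}-\frac{\gamma}{\gamma+\bar r}=\frac{\gamma\,r}{(\gamma+g)(\gamma+\bar r)} .$$

A *move of depth $\gamma$ and amplitude $\theta$* is the step (3.3) with

$$\beta_1=\frac1{\bar r+\gamma\exp\theta},\qquad \beta_2=\frac1{\bar r+\gamma}.$$

Both $e-\beta_1r$ and $e-\beta_2r$ are positive. Also $0<\beta_1<2$, so $t$ remains positive by (3.1). Hence every move is an admissible Newton step.

**Lemma 3.** *Let (3.5) hold and $|\theta|\le\Delta$.*

*(a) A move of depth $\gamma$ and amplitude $\theta$ adds $\theta\varphi_\gamma+O_Q(\theta^2)$ to $\zeta$. For every $\gamma'\ge\gamma$, it multiplies each $g_j+\gamma'$ by $1+O_Q(\theta)$ and changes $\varphi_{\gamma'}$ by $O_Q(\theta)$.*

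*(b) Let $C=\{j:g_j=0\}$. As $\gamma\to0$, the increment of $\zeta$ tends to $\theta e_C$. For every $\gamma'>0$, this limiting move changes $\varphi_{\gamma'}$ by*

$$-\frac{\gamma'g}{(\gamma'+g)^2}\,\chi+O_Q(\theta^2),$$

*where $\chi=\theta Pe_C+O_Q(\theta\Delta)$ does not depend on $\gamma'$.*

**Proof.** By (3.3), the increment of $\zeta$ is

$$f=\int_0^\theta\varphi_{\gamma\exp y}\,dy ,$$

where $r$ is held fixed. Multiplying $\gamma$ by $\exp y$ changes the logarithm of the modulus of each non-zero component of $\varphi_\gamma$ by at most $|y|$. This gives the first assertion of (a), and also $fg=O_Q(\theta\gamma)$.

Apply (3.2) before and after the move with the same value $\beta=1/\bar r$. Before the move $\ell=\nu g/\bar r$, and

$$(I+PE^+)(\ell^+-\ell)=-P(E^+-E)\ell=O_Q(\theta\gamma).$$

Putting $\chi=\nu/\nu^+-e=O_Q(\theta)$, we obtain

$$r^+=r-g\chi+O_Q(\theta\gamma). \tag{3.6}$$

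Since $\|\chi\|_\infty<1/2$ and $g$ has a zero component, it follows that $\bar r^+=\bar r+O_Q(\theta\gamma)$. This and (3.6) prove the assertion about $g_j+\gamma'$.

Regard the $j$th component of $\varphi_{\gamma'}$ as a function of $r_j$ and $\bar r$. Its derivative with respect to $r_j$ is $\gamma'/(\gamma'+g_j)^2$. Its derivative with respect to $\bar r$ is at most $2|(\varphi_{\gamma'})_j|/\gamma'$ in modulus. Together with (3.6), these bounds complete the proof of (a).

As $\gamma\to0$ we have $\varphi_\gamma\to e_C$. Note that $\|e_C\|_h\le4$, because $|r|\le2h$ and $\bar r\ge1/2$. In the limit, (3.6) gives $\bar r^+=\bar r$ and $g^+=g(e+\chi)$. The formula for the change in $\varphi_{\gamma'}$ follows by expansion in $\chi$, and the formula for $\chi$ follows from (3.4) and (3.5). $\square$

By Lemma 1, the set $C$ is a class. Moreover, $r^0\ge1/2$ on $C$, so that $Pe_C$ is constant on $C$. We denote this constant by $\pi_C$.

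The limiting move will be called a move of depth zero. It stands for an actual move of so small a positive depth that the difference is absorbed in the error terms.

**Lemma 4.** *Let $\|\zeta\|_h\le Q^4\Delta/2$ and $k\in\{0,\dots,n\}$. There is a cycle of at most $3n\Delta^{-2}$ moves with the following properties. Its first half determines a class $C$. Any number $\xi$ with $|\xi|\le2n\Delta^2$ can then be chosen, and the whole cycle adds to $\zeta$ the vector*

$$\xi e_C-k\Delta^5\xi\,(Pe_C-\pi_Ce_C)+O_Q(\Delta^8). \tag{3.7}$$

*During the cycle $\zeta$ stays within $O_Q(\Delta^2)$ of its initial value. At the end of the first half, $r$ attains its maximum on $C$.*

**Proof.** Put $\theta=-k\Delta^6$. Go through the numbers $\gamma=\exp(i\Delta)$, $i\in\mathbb Z$, in decreasing order. If some component of the current vector $g$ satisfies

$$\Delta\gamma\le g_j\le\gamma/\Delta, \tag{3.8}$$

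make the move of depth $\gamma$ and amplitude $\theta$. Otherwise skip $\gamma$. This is the first half of the cycle.

We claim that the number $J$ of its moves is less than $n\Delta^{-2}$. Consider the first $\lceil n\Delta^{-2}\rceil$ moves, or all of them if there are fewer. The sum of their amplitudes is $O_Q(\Delta^4)$. By Lemma 3(a), once $g_j$ has satisfied (3.8), it changes by less than a factor of two during these moves. Hence a given $j$ satisfies (3.8) for at most $1+\Delta^{-1}\ln(2\Delta^{-2})<\Delta^{-2}$ depths. This proves the claim.

Let $\gamma_1>\dots>\gamma_J$ be the depths used, let $g^*$ be the vector $g$ after the last of these moves, and let $C=\{j:g^*_j=0\}$. For $j\notin C$, every $\gamma$ of the grid with $2\Delta\gamma\le g_j^*\le\gamma/(2\Delta)$ has been used. Indeed, by Lemma 3(a) the moves of depth at most $\gamma$ change $g_j+\gamma$ only by a factor $1+O_Q(\Delta^4)$, so (3.8) held when $\gamma$ was examined.

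The function $\exp y/(1+\exp y)^2$ is unimodal, is bounded by $\exp(-|y|)$, and has integral one. Comparing the integral with a Riemann sum, we find

$$\Delta\sum_{i=1}^J\frac{\gamma_ig^*_j}{(\gamma_i+g^*_j)^2}=\begin{cases}1+O_Q(\Delta),& j\notin C,\\ 0,& j\in C.\end{cases} \tag{3.9}$$

The second half of the cycle begins with a move of depth zero and amplitude $\xi$. It continues with moves of depths $\gamma_J,\dots,\gamma_1$ and amplitude $-\theta$.

All the moves between the two moves of depth $\gamma_i$ have smaller depth. By Lemma 3, these two moves together add to $\zeta$ the vector

$$\theta\,\frac{\gamma_ig^*}{(\gamma_i+g^*)^2}\,\chi+O_Q(|\theta|\xi^2+J\theta^2),\qquad \chi=\xi Pe_C+O_Q(\Delta^3).$$

We sum over $i$ and use (3.9). The quantities $J\theta\xi^2$, $J^2\theta^2$ and $\theta\chi$ are all $O_Q(\Delta^8)$. The vector which equals $Pe_C$ outside $C$ and vanishes on $C$ is $Pe_C-\pi_Ce_C$. This gives (3.7). The sum of the moduli of all the amplitudes is $O_Q(\Delta^2)$, which proves the remaining estimate. $\square$

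We have no control over the class $C$. The next lemma combines the cycles so that the result is useful whichever classes occur.

**Lemma 5.** *Let (3.1) hold. After at most $20n\Delta^{-8}$ Newton steps we can reach a point with the same $t$ at which*

$$\ln w^+=\ln w+\sigma+O_Q(\Delta^2),\qquad \|\eta^+\|_\infty\ge(1-3\|\sigma\|_1)\|\eta\|_\infty . \tag{3.10}$$

*Here $\sigma\ge0$, $\Delta\le\|\sigma\|_1\le2n^3\Delta$, and $\sigma_j>0$ only if $|\eta_j|\ge\|\eta\|_\infty/2$.*

**Proof.** Give every class $C$ a label $k_C$, initially zero. Perform $N=\lceil4\Delta^{-6}\rceil$ cycles as follows. Choose $k\in\{0,\dots,n\}$ different from all the current labels; this is possible because there are at most $n$ classes. When the first half of the cycle has determined $C$, take

$$\xi=\Delta^2(k-k_C)\left[1+k\Delta^5\left(\tfrac12-\pi_C\right)\right].$$

By (3.7), the cycle adds to $\zeta$ the vector

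$$\Delta^2(k-k_C)e_C+\tfrac12\Delta^7k(k-k_C)(I-2P)e_C+O_Q(\Delta^8).$$

After the cycle, replace $k_C$ by $k$.

We have $2k(k-k_C)=(k-k_C)^2+(k^2-k_C^2)$. For each class, the sums of $k-k_C$ and of $k^2-k_C^2$ over its cycles telescope. Hence, after $p$ cycles and throughout the next one,

$$\zeta=(I-2P)\sigma^p+O_Q(\Delta^2),\qquad \sigma^p=\tfrac14\Delta^7\sum(k-k_C)^2e_C, \tag{3.11}$$

where the sum is taken over the first $p$ cycles.

Since $1\le|k-k_C|\le n$, the vectors $\sigma^p$ increase with $p$, and $\sigma=\sigma^N$ has the stated norm and support. Also $\|(I-2P)\sigma^p\|_h\le24Qn^2\Delta\le2Q^3\Delta$. Thus, by induction, the hypothesis of Lemma 4 holds before every cycle.

Finish with the step (3.3) in which $\beta_1=\beta_2=0$. It restores $t$ and gives

$$\ln w^+=\ln w+\zeta+2\ln\nu(\zeta),\qquad \eta^+=r(\zeta)/\varkappa .$$

The first relation in (3.10) follows from (3.4), (3.11) and $(I-2P)^2=I$.

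To prove the second, put

$$G=[D(r^0)P-PD(r^0)](I-2P),\qquad r^p=r^0+G\sigma^p .$$

Then $r=r^p+O_Q(\Delta^2)$ after $p$ cycles and throughout the next one. The spectral norm of $D(\sqrt w)GD^{-1}(\sqrt w)$ is at most two, so that

$$|G_{ij}|\le2\sqrt{w_j/w_i}.$$

Let $q\ge1$, and let $i$ be an index with the largest $w_i$ in the support of $\sigma^q$. Suppose that the class of $i$ first occurred in cycle $p+1$. Then $r^p_i\ge\max_jr_j^p-O_Q(\Delta^2)$, and so

$$\max_jr^q_j\ \ge\ r_i^q\ \ge\ \max_jr^p_j-2\|\sigma^q-\sigma^p\|_1-O_Q(\Delta^2).$$

The support of $\sigma^p$ does not contain $i$. Starting from $q=N$, we therefore reach $p=0$ after at most $n$ applications of this inequality. This yields $\max_jr_j^N\ge1-2\|\sigma\|_1-O_Q(\Delta^2)$. Since $\|\sigma\|_1\ge\Delta$, the lemma is proved. $\square$

We call the sequence of steps in Lemma 5 a *lift*. It is essential for what follows that the coefficient 3 in (3.10) does not depend on $K$.

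## 4. A POLYNOMIAL VERSION OF THE METHOD

Let $\Phi^0=(x^0)^\top v^0$ be the initial duality gap. For $0<\varepsilon\le1/2$ put

$$L=\ln\frac{\Phi^0}{\varepsilon\,\min_jx^0_jv^0_j}.$$

Note that $L\ge\ln(n/\varepsilon)\ge\ln4$. Given $0<\delta\le1/100$, take $K=1200n^2L/\delta$ and $\Delta=Q^{-C_0}$, where $Q=nK$.

After the initial perturbation of Section 1, we repeat the following until $t\ge4n/\varepsilon$.

1. If $t\|\eta\|_\infty\le32n$, make the step (1.4) with $s=a=t/(64n)$.
2. Otherwise, if the vector (2.1) satisfies $\|h\|_\infty>4\|\eta\|_\infty$, make the perturbation of Lemma 2.
3. In the remaining case, make a lift.

In the original variables the indicator vector is $t\eta$. Thus operations 2 and 3 serve to restore the bound on the indicator vector which is assumed in [1, Theorem 5].

**Theorem 1.** *Let $[x^0,u^0]$ be any strictly feasible pair of problems (1.1), $0<\varepsilon\le1/2$ and $0<\delta\le1/100$. With probability one, the run just described stops after at most $(nL/\delta)^{C_1}$ Newton steps of either sign, where $C_1$ is an absolute constant. It contains at most $300n^2L$ perturbations, and the sum of their sizes is at most $\delta$. Its output is a strictly feasible pair with duality gap at most $\varepsilon\Phi^0$.*

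**Proof.** Multiplying $c$ and $u$ by a constant, we may assume that $\Phi^0=1$. Operation 1 multiplies $t$ by $1+1/(64n)$, and the other operations preserve $t$. Hence operation 1 is performed at most $131nL$ times. It multiplies $w_j$ by $1-s^2\eta_j^2\in[3/4,1]$.

We use induction on the number of operations. Assume that so far the sizes of the perturbations add up to at most $\delta$, and that the maximum norms of the error terms in (3.10) add up to at most $1/2$. We shall show that these sums are in fact at most $0.9\delta$ and $1/4$. The assumption then remains true after one more operation.

We first prove, again by induction, that after each operation

$$w\le2e,\qquad \Gamma=(x+z)^\top v\le4n . \tag{4.1}$$

Since $A(x+z)=tb$, the second inequality implies

$$\sum_jw_j\eta_j^2=b^\top\mu=\frac1t\sum_j(x_j+z_j)v_j\eta_j\le\frac{4n}{t}\|\eta\|_\infty . \tag{4.2}$$

Before a lift we have $t\|\eta\|_\infty>32n$. By (4.2), every index with $\sigma_j>0$ has $w_j<1/2$ before the lift, and hence $w_j<1$ after it. Apart from this, $w_j$ can increase only through the error terms. Since $w\le e$ initially, we obtain $w\le\exp(1/2)\,e\le2e$ after the next operation.

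Let primes denote the values just before one of the earlier perturbations. Weak duality gives $b^\top(u'-u)\le\Gamma/t$, and $t'\le t$. Therefore

$$(x')^\top v\le(x'+z')^\top v=\Gamma'+t'\,b^\top(u'-u)\le4n+\Gamma .$$

A perturbation of size $\delta'$ adds at most $\delta'x'$ to $z$. Thus $\Gamma\le2n+\delta(4n+\Gamma)$, which proves (4.1).

Next, adding up the changes in $\ln w_j$, we find

$$\ln w_j\ \ge\ -L-131nL\ln\tfrac43-2\delta-\tfrac12+\sum\sigma_j\ \ge\ -40nL+\sum\sigma_j, \tag{4.3}$$

where the sum is taken over the lifts. Together with $w\le2e$ this gives

$$\sum\|\sigma\|_1\le41n^2L . \tag{4.4}$$

Hence there are at most $41n^2L/\Delta$ lifts. Their error terms add up to $O_Q(\Delta)$, which is less than $1/4$.

To count the perturbations, consider the quantity

$$\Theta=\max\left\{0,\ \ln\frac{t\|\eta\|_\infty}{32n}\right\}.$$

Keeping in (4.2) only the term with the largest $|\eta_j|$ and using (4.3), we obtain $\Theta\le40nL$. Operation 1 starts from $\Theta=0$ and so cannot decrease $\Theta$. Operation 2 increases it by at least $\ln2$. By (3.10), a lift decreases it by at most $4\|\sigma\|_1$. According to (4.4), the number of operations of type 2 is therefore at most

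$$(40nL+164n^2L)/\ln2\le266n^2L .$$

Each has size $4/K$, so the total size, including the initial perturbation, is less than $0.9\delta$. This completes the induction.

All three types of operation are bounded in number, so the run stops. The number of Newton steps is at most

$$131nL+41n^2L\cdot20n\Delta^{-9}\le(nL/\delta)^{C_1}.$$

The output is $[(x+z)/t,u]$, and its duality gap is $\Gamma/t\le4n/t\le\varepsilon$. This proves the theorem. $\square$

## 5. THE METHOD WITH EQUAL STEPS

We return to the variables of (1.3) and show that Theorem 1 fails if $\tau=\alpha$.

**Theorem 2.** *For every sufficiently large $k$, there are a problem (1.1) with $m=k$, $n=2k+1$ and a strictly feasible pair with the following properties. For $\varepsilon=1/2$ we have $L=O(k)$. Any run in which $\tau=\alpha$ at every step, with either sign, and in which the sizes of the perturbations add up to at most $1/100$, needs more than $(3/2)^k/1000$ Newton steps to halve the duality gap of the output.*

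**Proof.** The variables are $s_0$ and $p_j,q_j$, $1\le j\le k$. Write $s_j=p_j+q_j$ and $c_j=2^{-k}6^{-j}$. The problem is

$$\min\Big(s_0+\sum_{j=1}^kc_js_j\Big),\qquad p_j-q_j-\tfrac32s_{j-1}=-1,\quad 1\le j\le k, \tag{5.1}$$

with all variables non-negative.

Put $u_{k+1}=0$. The dual slacks of $p_j$ and $q_j$ are $c_j\mp u_j+\frac32u_{j+1}$, and that of $s_0$ is $v_0=1+\frac32u_1$. Backward induction shows that $|u_j|\le2c_j$ at every dual feasible point. Therefore the slacks of $p_j$ and $q_j$ have a sum between $c_j$ and $3c_j$, and $|v_0-1|\le2^{-k-1}$.

Let $\omega=24^{-k}$. We start from

$$p_j=\omega,\qquad q_j=(2-\omega)/5,\qquad s_0=(2+4\omega)/5,$$

and choose $u$ so that the slack of every $q_j$ is $\omega$. The same induction gives $|u_j|\le2c_j$, so the slack of $p_j$ lies in $[c_j/2,3c_j]$. The pair is strictly feasible. The products belonging to $p_j$ and $q_j$ lie in $[\omega c_k/2,\omega]$, and $\Phi^0\le0.41$. Thus $L=O(k)$.

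Put $\alpha_*=10(2/3)^k$. Consider a run with at most $1/(100\alpha_*)=(3/2)^k/1000$ steps, all of which satisfy $|\alpha|\le\alpha_*$. We establish three bounds for such a run.

First, a step multiplies $w_j$ by

$$[1-\alpha(1-\eta_j)](1-\alpha\eta_j)\le(1-\alpha/2)^2 .$$

The products belonging to $p_j$ and $q_j$ therefore stay below $2\omega$. Hence

$$\min\{p_j,q_j\}\le4\omega/c_j\le\vartheta,\qquad\text{where }\vartheta=4\cdot2^{-k}. \tag{5.2}$$

Secondly, $|\alpha\eta_0|=|1-v_0^+/v_0|\le2^{1-k}$, so that

$$|s_0^+/s_0-1+\alpha|\le2^{1-k}. \tag{5.3}$$

Consequently $s_0$ stays in $[0.35,0.45]$.

Thirdly, throughout the run

$$s_j\le3/2,\qquad \|Ax-b\|_\infty\le0.04 . \tag{5.4}$$

Indeed, a step multiplies $Ax-b$ by $1-\alpha$. As long as $s_j\le3/2$ for all $j$, a perturbation of size $\delta'$ changes its norm by at most $3.75\delta'$. This preserves the second bound. The first then follows by induction on $j$ from $s_j\le|\frac32s_{j-1}-1|+0.04+2\vartheta$.

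Suppose that the last step of this run has $|\alpha|=\alpha_*$. Inequality (5.2) also holds at its midpoint. Hence, for each $j$, one of $p_j,q_j$ is at most $2\vartheta$ at both ends of the step. Put $d_j=|s_j^+-s_j|$. From (5.1) and (5.4), for large $k$,

$$d_j\ge\tfrac32d_{j-1}-0.04\alpha_*-4\vartheta\ge\tfrac32d_{j-1}-\alpha_*/12 .$$

By (5.3), $d_0\ge\alpha_*/3$. It follows that $d_k\ge(3/2)^k\alpha_*/6>3/2$, contradicting (5.4).

If a step is admissible, so is every shorter step of the same sign. Thus the first $(3/2)^k/1000$ steps of any run covered by the theorem all satisfy $|\alpha|<\alpha_*$. During these steps $z\ge0$, and the duality gap of the output is at least $s_0v_0>0.34>\Phi^0/2$. $\square$

For problem (5.1) and $\delta=1/100$, Theorem 1 halves the gap in a number of steps polynomial in $k$. We do not know whether Theorem 1 remains true without perturbations, or with positive steps only.
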